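# Measurement noise and the universal consistency of hard margin SVM for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hard margin Support Vector Machine (SVM) with a fixed Gaussian kernel, or a fixed mixture of Gaussian kernels. It is trained on $n$ curves observed at $d$ points with i.i.d. centered errors of finite positive variance, and $n$ is at most polynomial in $d$. On raw values from a regular grid, it reaches the Bayes error of the noiseless curves, for every distribution of continuous curves and labels, if and only if $|\log(n/d^k)|\to\infty$ for every integer $k\ge1$. Its clipped decision function then converges to the regression function. A graded grid removes the exceptional sample sizes.

We also treat the SVM on the $m$-th derivatives of smoothing splines, for a Gaussian kernel, sub-Gaussian errors, a regular grid, $n\asymp d^\omega$ and a smoothing parameter $\lambda\asymp d^{-\beta}$, with $\omega,\beta>0$. It is universally consistent on the Sobolev space of order $m$ if and only if $\beta=2m/(2m+1)$ and $(2m+1)\omega$ is not an integer.

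## Introduction

Consistency results for SVM in functional data analysis were first obtained by reduction to the finite dimensional theory of [18]. Rossi and Villa [14] project the curves on a basis. In [23, 15], the SVM is computed on the derivatives of smoothing splines, and it reaches the Bayes error when first the number $n$ of curves, and then the number $d$ of sampling points, tends to infinity. Gaussian kernels have since been shown to be rich enough on Hilbert spaces [5, 24]. These consistency results use exact observations and a well chosen soft margin parameter. Yet the smoothing in [23] is motivated by measurement errors, and an iterated limit does not say which pairs $(n,d)$ are safe.

We show that measurement errors can replace the soft margin altogether. When $n$ is at most polynomial in $d$, we determine exactly when they do so. The resulting classifier fits every training label and has no parameter to tune.

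Several parts of the mechanism are known.

- High dimensional noise adds a multiple of the identity to a Gaussian kernel matrix [7, 1].
- Shamir [17] shows that a maximum margin linear classifier minimizes a weighted squared hinge loss when a fixed number of features is completed by nearly orthogonal ones. Our sufficiency proof builds on this idea.
- In kernel regression, the high degree terms of the kernel act as a ridge penalty, and the risk peaks at $n\asymp d^k$ [11, 8, 13]. These results concern product or spherical inputs. The more general ones [12, 4] put moment or boundedness conditions on the kernel eigenfunctions. Conditions under which the SVM equals the least squares interpolant are given in [10].
- Consistent interpolation can be obtained with specially designed singular or spiky kernels [6, 9].

To our knowledge, neither universal consistency of the ordinary hard margin Gaussian SVM on noisy curves, nor a necessary and sufficient condition for it, was known.

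Section 1 gives a criterion for general hard margin SVM with a Gram matrix bounded below. It needs no condition on the eigenfunctions, and its converse holds for the misclassification rate itself. Section 2 applies it to raw curves (section 2.2) and to derivatives (section 2.3). The proofs are in section 3.

## 1 Hard margin SVM classifiers

### 1.1 Definition

Let $(z_i,y_i)_{i\le n}$ be independent copies of $(Z,Y)$, with $Y\in\{-1,1\}$. Let $K(u,v)=\langle\psi(u),\psi(v)\rangle$, where $\psi$ takes its values in the unit ball of a separable Hilbert space $\mathcal F$. Write $\psi_i=\psi(z_i)$ and $\mathbf K=(K(z_i,z_j))_{i,j}$. The hard margin SVM solves
$$\min_{w,b}\|w\|^2\quad\text{such that}\quad y_i(\langle w,\psi_i\rangle+b)\ge1,\quad 1\le i\le n.$$
Its decision function is $f_n=\langle w,\psi(\cdot)\rangle+b$, and the classifier is $\phi_n=\mathrm{Sign}\,f_n$, with $\mathrm{Sign}\,0=1$. A bar denotes clipping: $\bar f=\max(-1,\min(1,f))$.

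If $\mathbf K$ is invertible and both labels occur, the solution is unique and
$$w=\sum_i\alpha_iy_i\psi_i,\qquad\alpha_i\ge0,\qquad\sum_i\alpha_iy_i=0,\qquad\alpha_i\,(y_if_n(z_i)-1)=0.\tag{1}$$
If only one label occurs, $f_n$ is that constant and $\alpha=0$. The convention for a singular $\mathbf K$ plays no role.

### 1.2 A criterion for consistency

For a positive trace class operator $T$ with eigenvalues $(\mu_j)$, put
$$v_n(T)=\frac1n\sum_j\min(1,n\mu_j)^2=\sum_j\mu_j\min\Big(n\mu_j,\frac1{n\mu_j}\Big).$$
This measures the part of the trace carried by eigenvalues of order $1/n$. It is a form of the variance term of [3]. In the next theorem, $\psi$ and the law of $(Z,Y)$ may depend on $n$. We set $T_n=\mathbb E\,\psi(Z)\otimes\psi(Z)$ and $g_n(Z)=\mathbb E(Y|Z)$.

**Theorem 1.** *Suppose that:*

**Assumption on the Gram matrix:** *there is $c>0$ such that the Gram matrix of $n+1$ independent copies of $\psi(Z)$ is $\succeq cI$ with probability tending to $1$.*

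*Then:*

*(a) If $v_n(T_n)\to0$, and if $\mathbb E(g_n(Z)-\langle h_n,\psi(Z)\rangle)^2\to0$ for some $h_n\in\mathcal F$ with $\|h_n\|^2=o(n)$, then $\mathbb E(\bar f_n(Z)-g_n(Z))^2\to0$.*

*(b) If $v_n(T_n)\not\to0$, there is a fixed $p\in(1/2,1)$ such that, for labels independent of $Z$ with $\mathbb P(Y=1)=p$, we have $\limsup_n\mathbb P(f_n(Z)<0)>0$.*

In case (b), the excess misclassification rate is $(2p-1)\mathbb P(f_n(Z)<0)$, so the SVM is inconsistent.

## 2 Using hard margin SVM to classify noisy curves

### 2.1 Kernels and pre-processing

Let $\mathcal X$ be a separable Banach space of functions, continuously embedded in $C[0,1]$ and in a separable Hilbert space $\mathcal H$. Let $(X,Y)$ take its values in $\mathcal X\times\{-1,1\}$. A curve is observed through $X(t_j)+\varepsilon_j$, $1\le j\le d$, on a grid that depends on $n$. A linear pre-processing $A_n:\mathbb R^d\to\mathcal H$ gives the input
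$$Z=R_nX+\xi,\qquad R_nx=A_n(x(t_j))_j,\qquad\xi=A_n\varepsilon.$$
Training and test curves are observed in the same way. The SVM is *universally consistent* if, for every law of $(X,Y)$,
$$L\phi_n=\mathbb P(\phi_n(Z)\ne Y)\longrightarrow L^*=\inf_{\phi:\mathcal X\to\{-1,1\}}\mathbb P(\phi(X)\ne Y).$$

**Theorem 2.** *Suppose that:*

**Assumption on the kernel:** *$K(u,v)=\int e^{-t\|u-v\|_{\mathcal H}^2/2}\,\nu(dt)$ for a fixed probability $\nu$ on $(0,\infty)$;*

**Assumptions on the errors:** *the $\varepsilon_j$ are i.i.d. and independent of $(X,Y)$, with a fixed centered law of variance $\sigma^2\in(0,\infty)$;*

**Assumptions on the pre-processing:** *$R_nx\to x$ in $\mathcal H$ for every $x\in\mathcal X$; the trace $a_n$ of $\Sigma_n=\sigma^2A_nA_n^*$ is bounded away from $0$ and $\infty$; and $\|\Sigma_n\|=O(n^{-\kappa})$ for some $\kappa>0$.*

*Then the following are equivalent:*

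*(i) $\phi_n$ is universally consistent;*

*(ii) for every law of $(X,Y)$, $\mathbb E(\bar f_n(Z)-\mathbb E(Y|X))^2\to0$;*

*(iii) for every $k\ge1$, the eigenvalues $(s_j)$ of $\Sigma_n$ satisfy*
$$v_n(\Sigma_n^{\otimes k})=\frac1n\sum_{j_1,\dots,j_k}\min(1,n\,s_{j_1}\cdots s_{j_k})^2\longrightarrow0.$$

*When (iii) fails, the SVM is inconsistent for a problem with $X=0$.*

The kernels include the Gaussian, Laplace and Matérn kernels with any fixed bandwidth. No boundedness or moment condition is put on $X$.

It is useful to rewrite (iii). If $j_1,\dots,j_k$ are drawn independently with probabilities $s_j/a_n$, then
$$v_n(\Sigma_n^{\otimes k})=a_n^k\,\mathbb E\min(\Theta,1/\Theta),\qquad\Theta=n\,s_{j_1}\cdots s_{j_k}.\tag{2}$$

### 2.2 Raw data approach

Take $\mathcal X=C[0,1]$ and $\mathcal H=L^2$. Divide $[0,1]$ into intervals $I_j\ni t_j$ and put $A_nu=\sum_ju_j\mathbb 1_{I_j}$. The kernel is then computed from the raw measurements through $\sum_j|I_j|(u_j-v_j)^2$.

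The grid is *regular* if $|I_j|=1/d$. It is *graded* if $[0,1]$ is cut into $q$ equal blocks and the $r$-th block is cut into $2^{q+r}$ equal intervals.

**Corollary.** *Suppose that the kernel and the errors are as in Theorem 2, and that $n\le d^M$ for some fixed $M$.*

*(a) On regular grids, $\phi_n$ is universally consistent if and only if $|\log(n/d^k)|\to\infty$ for every integer $k\ge1$.*

*(b) On graded grids, $\phi_n$ is universally consistent.*

Thus, on regular grids with $n\asymp d^\omega$ and $\omega>0$, universal consistency holds exactly when $\omega$ is not an integer. It also holds whenever $n=o(d)$.

To see where the condition comes from, note that the degree $k$ part of the kernel spreads the noise over about $d^k$ directions. If $d^k\ll n$, their coefficients are estimated accurately. If $d^k\gg n$, they serve as slack variables and do not affect new curves. If $d^k\asymp n$, they pass label noise on to the predictions.

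### 2.3 Differentiation approach

As in [23], let $\mathcal X=\mathcal H=\mathcal H^m$ be the Sobolev space of order $m\ge1$, with
$$\|h\|^2=\int_0^1(D^mh)^2+\sum_{j=1}^m(B^jh)^2.$$
The boundary conditions $B^j$ are continuous linear forms that separate the polynomials of degree less than $m$. Let $t_j=j/d$, and let $A_n$ be the smoothing spline
$$A_nu=\arg\min_{h\in\mathcal H^m}\ \frac1d\sum_j(u_j-h(t_j))^2+\lambda\int_0^1(D^mh)^2.$$
With the Gaussian kernel of $\mathcal H^m$, this is the differentiation SVM of [23] with a hard margin.

**Theorem 3.** *Suppose that:*

**Assumption on the kernel:** *$K(u,v)=\exp(-\gamma\|u-v\|^2_{\mathcal H^m})$ with $\gamma>0$ fixed;*

**Assumption on the errors:** *they are as in Theorem 2, and sub-Gaussian;*

**Assumptions on the parameters:** *$n\asymp d^\omega$ and $\lambda\asymp d^{-\beta}$, with $\omega,\beta>0$.*

*Then $\phi_n$ is universally consistent if and only if*
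$$\beta=\frac{2m}{2m+1}\qquad\text{and}\qquad(2m+1)\,\omega\ \text{ is not an integer}.$$

**Remark.** The only admissible $\beta$ is the classical exponent for estimating a curve of $\mathcal H^m$ in $L^2$. It leaves noise of constant energy in the $m$-th derivative. The smaller exponents are those for which this derivative is estimated consistently, and for them the classifier is not universally consistent.

**Remark.** Sample sizes that are superpolynomial in $d$ are not covered by our results.

## 3 Proofs

We write "w.h.p." for "with probability tending to 1", and $\circ$ for the entrywise product. We use the following standard tools.

- *Symmetrization and contraction* for Rademacher averages. The clipped functions from a vector space of dimension $D$ have Rademacher complexity $O(\sqrt{D/n})$ [21, sections 2.6 and 2.14].
- *The Hanson–Wright inequality* [16]. For independent, centered, uniformly sub-Gaussian coordinates, $\varepsilon^TM\varepsilon$ deviates from its mean by more than $t$ with probability at most $2\exp(-c\min(t^2/\|M\|_{HS}^2,t/\|M\|))$.
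- *Schur's theorem.* If $\mathbf A\succeq cI$ and $\mathbf B\succeq0$, then $\mathbf A\circ\mathbf B\succeq c\,\mathrm{diag}(\mathbf B)$.

The Eckart–Young and Mirsky theorems give, with $\|\cdot\|_1$ the trace norm,
$$v_n(T)=\min_F\Big\{\frac{\operatorname{rank}F}n+n\|T-F\|_{HS}^2\Big\},\qquad|v_n(T)-v_n(T')|\le2\|T-T'\|_1.\tag{3}$$
We apply the second bound together with $\|u\otimes u-u'\otimes u'\|_1\le\|u-u'\|(\|u\|+\|u'\|)$.

If $\mathbf K\succeq cI$ on a sample of size $N$, interpolating the labels shows that
$$\|w\|^2\le N/c,\qquad\text{and hence}\qquad\sum_i\alpha_i^2\le N/c^2.\tag{4}$$

### 3.1 Proof of Theorem 1(a)

Let $\delta=v_n(T_n)^{1/4}$. Let $\mathcal L$ be spanned by the eigenvectors of $T_n$ with eigenvalue above $\delta/n$, so that $\dim\mathcal L\le n\delta^2=o(n)$. Let $\varphi(z)$ be the projection of $\psi(z)$ on $\mathcal L^\perp$. Then
$$\mathbb E\langle u,\varphi(Z)\rangle^2\le\delta\|u\|^2/n\qquad(u\in\mathcal F).\tag{5}$$
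Let $\Delta$ be the Gram matrix of the $\varphi_i=\varphi(z_i)$ with its diagonal set to zero. By (5), $\mathbb E\Delta_{ij}^2\le\delta/n$.

**Step 1: $\Delta$ is negligible on bounded vectors.** Put $D=\sup_{\|\theta\|_\infty\le1}|\theta^T\Delta\theta|$. For a uniformly random set of indices $I$,
$$\theta^T\Delta\theta=4\,\mathbb E_I\sum_{i\in I,\,j\notin I}\theta_i\theta_j\Delta_{ij}.$$
Fix $I$ and let $\mathcal U=\{\sum_{j\notin I}\theta_j\varphi_j:\|\theta\|_\infty\le1\}$. Every $u\in\mathcal U$ has $\|u\|^2\le n+D$. Condition on $\mathcal U$, and apply (5), symmetrization and contraction with random signs $\rho_i$:
$$\mathbb E\sup_{u\in\mathcal U}\sum_{i\in I}|\langle\varphi_i,u\rangle|\le\sqrt{n\delta(n+\mathbb ED)}+4\sum_{j\notin I}\mathbb E\Big|\sum_{i\in I}\rho_i\Delta_{ij}\Big|.$$
The last term is at most $4n\sqrt\delta$. Hence $\mathbb ED\le4\sqrt{n\delta(n+\mathbb ED)}+16n\sqrt\delta$, and $\mathbb ED=o(n)$.

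**Step 2: the diagonal.** Work on the event $\mathbf K\succeq cI$, and let $I_0=\{i:\|\varphi_i\|^2<c/2\}$. The Gram matrices of $(\varphi_i)_{I_0}$ and $(\psi_i)_{I_0}$ differ by rank at most $\dim\mathcal L$. So the first has at least $|I_0|-\dim\mathcal L$ eigenvalues $\ge c$, while its trace is at most $c|I_0|/2$. Thus $|I_0|\le2\dim\mathcal L$.

Put $q(z)=1/\max(\|\varphi(z)\|^2,c/2)\in[1,2/c]$, $q_i=q(z_i)$ and $u_r=\sum_iq_ir_i\varphi_i$. By Step 1, uniformly over $\|r\|_\infty\le2$,
$$\|u_r\|^2=\sum_iq_ir_i^2+o_P(n).\tag{6}$$

**Step 3: upper bound on $\|w\|$.** Take $r_i=y_i-g_n(z_i)$. Given the inputs, these variables are independent and centered. In
$$\langle u_r,\psi_j\rangle=q_j\|\varphi_j\|^2r_j+\sum_i\Delta_{ij}q_ir_i,$$
the first term equals $r_j$ for $j\notin I_0$, and the second has mean square $O(\delta)$. So the errors $e_j=y_j-\langle h_n+u_r,\psi_j\rangle$ satisfy $\|e\|^2=o_P(n)$. They are interpolated by a vector of squared norm $e^T\mathbf K^{-1}e=o_P(n)$. Adding this vector to $h_n+u_r$ gives a feasible point, so
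$$\|w\|^2\le\sum_iq_i(y_i-g_n(z_i))^2+o_P(n).$$

**Step 4: lower bound on $\|w\|$.** Let $F=f_n-\langle w,\varphi(\cdot)\rangle$, and now take $r_i=y_i-\bar F(z_i)$. If $r_i\ne0$, then $r_i$ has the sign of $y_i$, and the margin constraint gives
$$y_i\langle w,\varphi_i\rangle\ge1-y_iF(z_i)\ge|r_i|.$$
Thus $r_i\langle w,\varphi_i\rangle\ge r_i^2$ for every $i$. By (6),
$$\|w\|^2\ge2\langle w,u_r\rangle-\|u_r\|^2\ge\sum_iq_i(y_i-\bar F(z_i))^2-o_P(n).$$

**Step 5: conclusion.** The function $F$ lies in a deterministic vector space of dimension $o(n)$. The loss $q(z)(y-t)^2$ is bounded and Lipschitz in $t\in[-1,1]$. So Steps 3 and 4 transfer to the expectation $\mathbb E'$ over a new pair:
$$\mathbb E'q(\bar F-g_n)^2=\mathbb E'q(Y-\bar F)^2-\mathbb E'q(Y-g_n)^2\le o_P(1).$$
Finally, $q\ge1$, and $\mathbb E'(f_n-F)^2\le\delta/c$ by (4) and (5). Bounded convergence ends the proof. ∎

### 3.2 Proof of Theorem 1(b)

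The second part of the next lemma is a classical leave-one-out bound (see [22]).

**Lemma 1.** *Let $f,f'$ be the SVM of two samples, each with both labels and an invertible Gram matrix. Let $B$ index the pairs found only in the first sample, and $B'$ those found only in the second. Then*
$$\|w-w'\|^2\le\sum_{i\in B}\alpha_i(1-y_if'(z_i))+\sum_{i\in B'}\alpha'_i(1-y_if(z_i)).\tag{7}$$
*If $B=\{i\}$ and $B'=\emptyset$, then*
$$1-y_if'(z_i)\le4\alpha_i\qquad\text{and}\qquad\|w-w'\|\le2\alpha_i.\tag{8}$$

*Proof.* By (1), $\langle w,w-w'\rangle=\sum_j\alpha_j(1-y_jf'(z_j))$, and the common pairs give nonpositive terms. Adding the symmetric inequality gives (7).

For (8), suppose that $y_i=1$ and $\ell=1-f'(z_i)>0$; the other cases are symmetric or immediate. Choose a support vector $z_j$ of $f'$ with label $-1$. Then $(f-f')(z_j)\le0$ and $(f-f')(z_i)\ge\ell$. Hence $\ell^2\le4\|w-w'\|^2\le4\alpha_i\ell$. ∎

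Suppose that $\mathbb P(f_n(Z)<0)\to0$ for every $p\in(1/2,1)$. We must show that $v_n(T_n)\to0$. By a diagonal argument, the convergence also holds for $p=(1+\pi_n)/2$, with some $\pi_n\to0$.

Draw inputs $z_i$ and independent fair signs $y_i$ for $i\le n+1$. Put each index in a set $B$ independently with probability $\pi_n$. Let $y^\pm$ equal $y$ outside $B$ and $\pm1$ on $B$. Let $f^\pm$ be the SVM of $(z_i,y_i^\pm)_{i\le n}$, and $f^0$ the SVM of $(z_i,y_i)_{i\le n,\,i\notin B}$. By assumption and sign symmetry,
$$f^-(Z)\le0\le f^+(Z)\quad\text{w.h.p.}\tag{9}$$

**Step 1: the three solutions are close.** Condition on $B$ and take $i\in B$. Adding $(z_i,y_i)$ to the sample of $f^0$ gives an i.i.d. sample. Let $G_i$ be the event that its Gram matrix is $\succeq cI$ and that both labels occur in the sample of $f^0$. By (4) and exchangeability, the multiplier of the added point satisfies $\mathbb E\,\alpha_i^2\mathbb 1_{G_i}\le c^{-2}$. Since $y_i$ is an independent fair sign, (8) gives
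$$\mathbb E\,(1+|f^0(z_i)|)^2\mathbb 1_{G_i}\le32/c^2.$$
All the $G_i$ hold together w.h.p., so $\sum_{i\in B}(1+|f^0(z_i)|)^2=o_P(n)$. By (7), (4) and the Cauchy–Schwarz inequality, $\|w^\pm-w^0\|^2=o_P(n)$.

**Step 2: almost all points are support vectors.** Enlarge the sample of $f^+$ by $(z_{n+1},y^+_{n+1})$. By (8) and (9), the probability that this point has label $-1$ and multiplier below $1/4$ tends to $0$. By exchangeability, all but $o_P(n)$ of the points with $y_i^+=-1$ have multiplier at least $1/4$ in the enlarged problem. Moreover, the enlarged solution is within $2\alpha_{n+1}=O_P(1)$ of $w^+$. The same statements hold for $f^-$ and the points with $y_i^-=1$.

The five solutions considered are therefore within $o_P(\sqrt n)$ of each other. Since the Gram matrix is $\succeq cI$, so are their coefficient vectors, completed by zeros. Each $i\notin B$ has $y_i^+=-1$ or $y_i^-=1$. Consequently, all but $o_P(n)$ indices are support vectors of $f^0$, $f^+$ and $f^-$, and the three functions equal $y_i$ there.

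**Step 3: comparison with the interpolant.** Put
$$P=\mathbf K^{-1}-\frac{\mathbf K^{-1}\mathbf 1\mathbf 1^T\mathbf K^{-1}}{\mathbf 1^T\mathbf K^{-1}\mathbf 1},\qquad\tilde w=\sum_{i\le n}(Py)_i\psi_i.$$
With a suitable offset, $\tilde f=\langle\tilde w,\psi(\cdot)\rangle+\tilde b$ satisfies $\tilde f(z_i)=y_i$ for all $i\le n$. We have $P\mathbf 1=0$ and $P\mathbf KP=P\preceq I/c$, so the map $y\mapsto\tilde w$ has norm at most $c^{-1/2}$.

For a nonempty set $S$, let $\mathcal E_S=\{\sum_{i\in S}\theta_i\psi_i:\sum\theta_i=0\}$. Let $\Pi_S$ project on $\mathcal E_{\{1,\dots,n\}}\ominus\mathcal E_S$, which has dimension $n-|S|$. For fixed inputs and fixed $S$, comparison with a Gaussian vector gives
$$\mathbb E_y\exp(c\|\Pi_S\tilde w\|^2/4)\le2^{(n-|S|)/2}.$$
There are $e^{o(n)}$ sets that miss at most a given $o(n)$ number of indices. So $\|\Pi_S\tilde w\|^2=o_P(n)$ uniformly over them.

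If $S$ is the support set of $f^0$, then $w^0\in\mathcal E_S$ and $f^0=\tilde f$ on $S$. Hence $\tilde w-w^0=\Pi_S\tilde w$, and $\|\tilde w-w^\pm\|=o_P(\sqrt n)$.

The function $f^\pm-\tilde f$ vanishes at all but $o_P(n)$ training points, so its offset is also $o_P(\sqrt n)$. Functions with weight vector and offset of size $o(\sqrt n)$ have Rademacher complexity $o(1)$. Applying this to the loss $\min(1,|\cdot|)$ gives $f^\pm(Z)-\tilde f(Z)\to0$ in probability. By (9), $\tilde f(Z)\to0$ in probability.

**Step 4: the spectrum.** Let $\Gamma$ be the centered covariance of $\psi(Z)$, and let $Z'$ be another test input. On $G=\{\mathbf K\succeq cI\}$, and given all inputs, $\tilde f(Z)-\tilde f(Z')$ is a Rademacher sum of variance at most $4/c$. Its fourth moment is therefore bounded, and Step 3 yields
$$\mathbb E\,\mathbb 1_G\langle\tilde w,\Gamma\tilde w\rangle\to0.\tag{10}$$

By (3), $|v_n(\Gamma)-v_n(T_n)|\le1/n$. Suppose that $v_n(\Gamma)\ge4\eta>0$ along a subsequence. Since $\operatorname{tr}\Gamma\le1$, the eigenvalues of $\Gamma$ in $[\eta/n,1/(\eta n)]$ sum to at least $3\eta$. Let $\Pi$ project on their eigenvectors, and let $\mathbf G$ be the Gram matrix of the vectors $\Pi(\psi_i-\mathbb E\psi(Z))$.

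Then $\operatorname{tr}\mathbf G\ge2\eta n$ w.h.p., and $\mathbb E\|\mathbf G\|_{HS}^2\le(4+1/\eta)n$. So, with probability at least $1/2$, the event $G$ holds, $\operatorname{tr}\mathbf G\ge2\eta n$, and $\|\mathbf G\|^2_{HS}\le C_\eta n$.

Since $\operatorname{tr}\mathbf K\le n$, the matrix $P$ has at most $\tau n+1$ eigenvalues below $\tau$. The trace of $\mathbf G$ on their eigenspace is at most $\sqrt{\tau n+1}\,\|\mathbf G\|_{HS}$, which is below $\eta n$ for a small fixed $\tau$. On the above event,
$$\mathbb E_y\langle\tilde w,\Gamma\tilde w\rangle\ge\frac\eta n\,\mathbb E_y\|\Pi\tilde w\|^2=\frac\eta n\operatorname{tr}(P^2\mathbf G)\ge\eta^2\tau^2.$$
This contradicts (10). ∎

### 3.3 Proof of Theorem 2 and of the Corollary

By passing to subsequences, we may assume that $a_n\to a\in(0,\infty)$.

**Lemma 2.** *Under the assumptions of Theorem 2, the assumption on the Gram matrix holds for every law of $X$.*

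*Proof.* Choose $t_0>0$ with $\nu[t_0,\infty)>0$. For $t\ge t_0$, the Gaussian Gram matrices satisfy $\mathbf K_t=\mathbf K_{t_0}\circ\mathbf K_{t-t_0}\succeq\lambda_{\min}(\mathbf K_{t_0})I$. After rescaling, it therefore suffices to treat $K(u,v)=e^{-\|u-v\|^2/2}$.

We first extract a bounded part from the errors by a Bernoulli decomposition (see [2]). Let $\varepsilon',\varepsilon''$ be independent errors and $\rho$ an independent fair sign. If $|\varepsilon'-\varepsilon''|\le2C$, put $\mu=(\varepsilon'+\varepsilon'')/2$ and $r=|\varepsilon'-\varepsilon''|/2$. Otherwise put $\mu=\varepsilon'$ and $r=0$. Then $\mu+\rho r$ has the law of an error, $0\le r\le C$, and $\mathbb Er^2>0$ for large $C$.

We can thus write $z_i=x_i+\zeta_i$, where $\zeta_i=A_n(\rho_{ij}r_{ij})_j$ and the $x_i$ do not depend on the signs. Let $\delta=n^{-\kappa/3}$. By the Hanson–Wright inequality, w.h.p. all the $\|\zeta_i\|$ lie in a fixed compact subset of $(0,\infty)$. By Hoeffding's inequality for the signs of curve $i$, w.h.p.
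$$|\langle\zeta_i,v\rangle|\le\delta\|v\|\qquad\text{for all }i\ne j\text{ and }v\in\{x_j-x_i,\ z_j-x_i,\ \zeta_j\}.$$

Fix an integer $\ell>3/\kappa$, and let $h_i\in\mathcal F$ be the $\ell$-th derivative at $s=0$ of $e^{s^2\|\zeta_i\|^2/2}\psi(x_i+s\zeta_i)$. Differentiating the kernel gives, with $v=x_j-x_i$,
$$\langle h_i,\psi(z)\rangle=\langle z-x_i,\zeta_i\rangle^\ell e^{-\|z-x_i\|^2/2},$$
$$\langle h_i,h_j\rangle=e^{-\|v\|^2/2}\sum_{k=0}^\ell\binom\ell k^2k!\,\langle\zeta_i,\zeta_j\rangle^k\big(-\langle v,\zeta_i\rangle\langle v,\zeta_j\rangle\big)^{\ell-k}.$$
The Gaussian factors absorb all powers of the distances. So, for $i\ne j$, both $\langle h_i,\psi_j\rangle$ and $\langle h_i,h_j\rangle$ are uniformly $O(\delta^\ell)=o(1/n)$. Also, $\langle h_i,\psi_i\rangle$ is bounded below and $\|h_i\|$ is bounded above. Hence, for all $\theta$,
$$\Big\langle\sum\theta_ih_i,\sum\theta_j\psi_j\Big\rangle\ge c_1\|\theta\|^2,\qquad\Big\|\sum\theta_ih_i\Big\|\le c_2\|\theta\|.$$
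It follows that $\mathbf K\succeq(c_1/c_2)^2I$. ∎

**Lemma 3.** *Under the assumptions of Theorem 2, $\|\xi\|^2\to a$ in probability. Moreover, for $T_n^0=\mathbb E\,\psi(\xi)\otimes\psi(\xi)$, we have $v_n(T_n^0)\to0$ if and only if (iii) holds.*

*Proof.* The nonzero eigenvalues of $T_n^0$ do not depend on the feature map. We use
$$\psi(u)=\bigoplus_{k\ge0}c_k(\|u\|^2)\otimes u^{\otimes k},$$
where $c_k(r)\in L^2(\nu)$ is the function $t\mapsto e^{-tr/2}\sqrt{t^k/k!}$. For $u=0$, only the term $k=0$ is kept. Let $\mathrm{Sym}$ project on symmetric tensors, and put $S_k=k!\,\Sigma_n^{\otimes k}\mathrm{Sym}$. We claim that
$$\lim_{\ell\to\infty}\limsup_n\Big|v_n(T_n^0)-\sum_{k\le\ell}v_n\big(\|c_k(a)\|^2S_k\big)\Big|=0.\tag{11}$$
The operators $\Sigma_n^{\otimes k}\mathrm{Sym}$ and $\Sigma_n^{\otimes k}$ have the same nonzero eigenvalues, with multiplicities within a factor $k!$. So the $k$-th term of the sum is comparable to $v_n(\Sigma_n^{\otimes k})$, uniformly in $n$. The term $k=0$ is at most $1/n$. Thus (11) implies the equivalence.

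An error can be approximated in $L^2$ by a bounded centered variable of the same variance. This changes $\xi$ arbitrarily little in $L^2$, uniformly in $n$. Since $\psi$ is bounded and uniformly continuous, (3) lets us assume that the errors are bounded. The Hanson–Wright inequality then gives $\|\xi\|^2\to a$ in every $L^p$, which also proves the first assertion.

Let $Q$ be the coordinate projection of $(\mathbb R^d)^{\otimes k}$ on the multi-indices with distinct entries. Put $\chi_k=A_n^{\otimes k}Q\varepsilon^{\otimes k}$. By independence,
$$S_k-\mathbb E\,\chi_k\otimes\chi_k=k!\,\sigma^{2k}A_n^{\otimes k}(I-Q)\,\mathrm{Sym}\,(A_n^*)^{\otimes k}.$$
This operator is positive. The diagonal entries of $\sigma^2A_n^*A_n$ are at most $\|\Sigma_n\|$ and sum to $a_n$, so its trace is at most $k!\binom k2a_n^{k-1}\|\Sigma_n\|\to0$. Expanding $\mathrm{Sym}$ over permutations gives $\operatorname{tr}S_k=a_n^k+O(\|\Sigma_n\|)$.

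Since $\xi^{\otimes k}-\chi_k$ is orthogonal to $\chi_k$ in $L^2$,
$$\mathbb E\|\xi^{\otimes k}-\chi_k\|^2=\mathbb E\|\xi\|^{2k}-\mathbb E\|\chi_k\|^2\to0.$$
Thus the $k$-th component of $\psi(\xi)$ differs from $c_k(a)\otimes\chi_k$ by $o(1)$ in $L^2$. The $\chi_k$ are mutually uncorrelated. Finally, $\sum_ka^k\|c_k(a)\|^2=1=\|\psi(\xi)\|^2$, so the components $k>\ell$ are negligible in the double limit. Now (11) follows from (3). ∎

*Proof of Theorem 2.* Put $g(X)=\mathbb E(Y|X)$. The inequality $L\phi_n-L^*\le\mathbb E|\bar f_n(Z)-g(X)|$ shows that (ii) implies (i). If (iii) fails, Lemmas 2 and 3 and Theorem 1(b) give an inconsistent problem with $X=0$. It remains to assume (iii) and check the two conditions of Theorem 1(a).

*The spectrum.* Let $X'$ be a function of $X$ with finitely many values $x_1,\dots,x_N$. Translation by $x_l$ acts as a unitary operator $W_l$ on the reproducing kernel Hilbert space of $K$. Therefore
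$$T_n':=\mathbb E\,\psi(X'+\xi)\otimes\psi(X'+\xi)=\sum_l\mathbb P(X'=x_l)\,W_lT_n^0W_l^*.$$
The first formula in (3) gives $v_n(T_n')\le Nv_n(T_n^0)\to0$. We can take $X'$ arbitrarily close to $X$ in probability, and $R_nX\to X$. The second formula in (3) then gives $v_n(T_n)\to0$.

*The approximation.* For fixed $u$, we have $\|\xi\|^2\to a$ and $\langle\xi,X-u\rangle\to0$ in probability. So $K(u,Z)$ converges in $L^2$ to
$$K_a(u,X)=\int e^{-t(a+\|u-X\|^2)/2}\,\nu(dt).$$
The functions $K_a(u,\cdot)$ span a dense subspace of $L^2(P_X)$ (compare [24]). Indeed, if $h$ is orthogonal to all of them, then
$$\int e^{-ta/2}\sum_k\frac{t^k}{k!}\big\|\mathbb E\,h(X)e^{-t\|X\|^2/2}X^{\otimes k}\big\|^2\,\nu(dt)=0.$$
For some $t>0$, all moments of the signed measure $h(x)e^{-t\|x\|^2/2}P_X(dx)$ vanish. This measure has exponential moments, so its Fourier transform vanishes. Since $\mathcal H$ induces the Borel sets of $\mathcal X$, we get $h=0$.

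A diagonal argument now gives $h_n$ with $\|h_n\|^2=o(n)$ and $\langle h_n,\psi(Z)\rangle-g(X)\to0$ in $L^2$. As $g_n(Z)=\mathbb E(g(X)|Z)$ is the best approximation of $g(X)$ by a function of $Z$, also $g_n(Z)-g(X)\to0$ in $L^2$. Theorem 1(a) gives (ii). ∎

*Proof of the Corollary.* Here $s_j=\sigma^2|I_j|$, $a_n=\sigma^2$ and $\max_j|I_j|\le d^{-1/2}$, so Theorem 2 applies. On a regular grid, $\Theta=n\sigma^{2k}/d^k$ in (2), which gives (a). On a graded grid, $\Theta$ is a constant times $2^{-(r_1+\dots+r_k)}$, with the $r_l$ independent and uniform on $\{1,\dots,q\}$. Conditioning on $r_2,\dots,r_k$ and summing two geometric series gives $\mathbb E\min(\Theta,1/\Theta)\le4/q\to0$. ∎

### 3.4 Proof of Theorem 3

Write $\|h\|_d^2=d^{-1}\sum_jh(t_j)^2$. By Taylor's formula, $\|h\|_d^2+\int(D^mh)^2$ is equivalent to $\|h\|^2_{\mathcal H^m}$, uniformly in large $d$.

We use the classical spectral estimate for splines [19, 20]. The natural splines have a basis $(h_j)_{j\le d}$ that is orthonormal for $\|\cdot\|_d$ and orthogonal for the penalty. Moreover, $\pi_j=\int(D^mh_j)^2$ satisfies $1+\pi_j\asymp j^{2m}$, uniformly in $j$ and $d$.

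The smoother multiplies the $j$-th coordinate by $(1+\lambda\pi_j)^{-1}$. Put $J=\min(d,\lambda^{-1/(2m)})$. By the min-max principle, the eigenvalues of $\Sigma_n$ can be indexed so that
$$s_j\asymp\frac{j^{2m}}{d(1+\lambda j^{2m})^2},\qquad\text{whence}\qquad a_n\asymp\frac{J^{2m+1}}d,\qquad\|\Sigma_n\|\asymp\frac{a_n}J.\tag{12}$$
In all cases, $J$ is of the order of a positive power of $n$.

#### The case $\beta=2m/(2m+1)$

Here $a_n\asymp1$. For $x\in\mathcal H^m$, minimality gives
$$\|R_nx-x\|_d^2+\lambda\int(D^mR_nx)^2\le\lambda\int(D^mx)^2.$$
So $R_nx$ is bounded in $\mathcal H^m$, its only weak limit point is $x$, and $\limsup\|R_nx\|\le\|x\|$. Hence $R_nx\to x$, and Theorem 2 applies.

By (12), $\log(Js_j)$ is tight when $j$ has law $s_j/a_n$. By (2), condition (iii) then says that $|\log(n/J^k)|\to\infty$ for all $k$. Since $J\asymp d^{1/(2m+1)}$, this means that $(2m+1)\omega$ is not an integer.

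#### The case $\beta>2m/(2m+1)$

Now $a_n$ grows like a power of $n$. Let $\mathbb P(Y=1)=3/4$ and let $X$ be the constant curve equal to $Y$, so that $L^*=0$. By the Hanson–Wright inequality, w.h.p. all kernel values between distinct inputs, including the test input, are at most $e^{-ca_n}$.

Then (1), (4) and the margin constraints give $\alpha_i=(1-y_ib)_++o(1)$ uniformly in $i$, and $f_n(Z)=b+o(1)$. The relation $\sum\alpha_iy_i=0$ forces $b\to1/2$ in probability. So $L\phi_n\to1/4$.

#### The case $\beta<2m/(2m+1)$

Now $a_n$ decreases like a power of $n$. Rescale the norm so that $K(u,v)=e^{-\|u-v\|^2/2}$. Let $U$ be uniform on $[0,1)$, and let $Y$ be independent of $U$ with $\mathbb P(Y=1)=3/4$. Call a random curve *dyadic* if it depends on finitely many binary digits of $U$.

**Claim.** *Given a dyadic $X^0$ and $\eta\in(0,1)$, for all large $n$ there is a dyadic $X$ with $\sup\|X-X^0\|\le C_0\eta$ such that*
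$$\mathbb P(\mathbf K\text{ is invertible, both labels occur, and }f_n(Z)<0)>1/50.\tag{13}$$
*The constant $C_0$ does not depend on $X^0$, $\eta$ or $n$.*

The claim suffices. The SVM solution is continuous in the inputs when $\mathbf K$ is invertible and both labels occur. So, for fixed $n$, (13) survives all sufficiently small uniform perturbations of $X$. Apply the claim repeatedly, with rapidly decreasing $\eta$ and increasing $n$. The curves converge uniformly to an $X$ that satisfies (13) for infinitely many $n$. For these $n$, $L\phi_n-L^*>1/100$.

*Construction.* Let $N$ be the power of $2$ in $[n,2n)$, and cut $[0,1)$ into $N$ equal cells. The map $R_n$ sends $E=\mathrm{span}(h_j:j\le J)$ onto itself, with an inverse $R_n^{-1}$ bounded by a constant $C_0$.

Put $\delta=J^{-1/3}$. Choose unit vectors $e_1,\dots,e_N\in E$ that are orthogonal to the finitely many values of $R_nX^0$ and satisfy $|\langle e_l,e_{l'}\rangle|\le\delta$ for $l\ne l'$. A random choice works, because $\log N=o(J\delta^2)$. Set $X=X^0+\eta R_n^{-1}e_l$ when $U$ is in cell $l$.

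*The Gram matrix.* Constants may now depend on $X^0$ and $\eta$. Let $\Pi$ project on the orthogonal complement of the values of $R_nX^0$. Let $\mathbf H$ be the Gram matrix of the vectors $\Pi z_i=\eta e_{l(i)}+\Pi\xi_i$, where $l(i)$ is the cell of point $i$.

W.h.p. no cell contains more than $\log n$ training points. By (12), sub-Gaussian tails and the Hanson–Wright inequality, the following also hold w.h.p.:

- $\|z_i\|\le C$ and $\mathbf H_{ii}\ge\eta^2/2$ for all $i$;
- $|\mathbf H_{ij}|\le C\delta$ for points in different cells;
- within each cell $l$, the components of the $\Pi\xi_i$ orthogonal to $e_l$ have squared norms at least $a_n/2$, and inner products at most $\delta a_n$ in absolute value.

The block of $\mathbf H$ belonging to each cell is therefore $\succeq(a_n/4)I$. Fix $\ell$ such that $n\delta^\ell=o(a_n)$. By Schur's theorem, the blocks of $\mathbf H^{\circ\ell}$ are $\succeq ca_nI$, and those of size one are at least $c$. The rest of $\mathbf H^{\circ\ell}$ has norm $o(a_n)$.

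Expanding the exponential gives $\mathbf K\succeq\mathbf D\mathbf H^{\circ\ell}\mathbf D/\ell!$, with $\mathbf D=\mathrm{diag}(e^{-\|z_i\|^2/2})$. Let $S$ be the set of training points that are alone in their cell. We obtain
$$\theta^T\mathbf K\theta\ge c\Big(a_n\|\theta\|^2+\sum_{i\in S}\theta_i^2\Big)\qquad\text{for all }\theta.$$
Hence, w.h.p.,
$$\|w\|^2\le\frac n{ca_n}\qquad\text{and}\qquad\sum_{i\in S}\alpha_i^2\le\frac n{c^2a_n}.\tag{14}$$

*Exchanging two curves.* Let $\Omega_i$ be the event that $i\in S$, that $y_i=-1$, and that the test curve is in the cell of point $i$. These events are disjoint, and their total probability is
$$\frac n{4N}\Big(1-\frac1N\Big)^{n-1}\ge\frac1{8e}.$$

Condition on $\Omega_1$. For the training sample, this amounts to conditioning on $\{1\in S,\ y_1=-1\}$, an event of probability at least $1/(4e)$. So (14) and exchangeability give $\alpha_1=O_P(a_n^{-1/2})$.

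The inputs $Z$ and $z_1$ are now exchangeable, and $\|Z-z_1\|^2=O_P(a_n)$. Let $f'$ be the SVM obtained by replacing $z_1$ with $Z$, with the same label $-1$. Its multiplier $\alpha_1'$ is also $O_P(a_n^{-1/2})$.

Suppose that $f_n(Z)\ge0$ and $f'(z_1)\ge0$, and put $\Lambda=2+f_n(Z)+f'(z_1)\ge2$. The constraints $f_n(z_1)\le-1$ and $f'(Z)\le-1$ give
$$\Lambda\le(f_n-f')(Z)-(f_n-f')(z_1)\le\|w-w'\|\,\|Z-z_1\|.$$
By (7), $\|w-w'\|^2\le\max(\alpha_1,\alpha'_1)\Lambda$. Hence
$$2\le\max(\alpha_1,\alpha_1')\|Z-z_1\|^2=O_P(\sqrt{a_n}),$$
which has probability tending to $0$.

So w.h.p. $f_n(Z)<0$ or $f'(z_1)<0$, and these two events are equally likely. Summing over the $\Omega_i$, the probability in (13) is at least $1/(16e)-o(1)>1/50$. This proves the claim and the theorem. ∎

## References

[1] K. Aishima. Asymptotic analysis of the Gaussian kernel matrix for partially noisy data in high dimensions. arXiv:2602.09762, 2026.

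[2] M. Aizenman, F. Germinet, A. Klein, and S. Warzel. On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probability Theory and Related Fields*, 143:219–238, 2009.

[3] P.L. Bartlett, P.M. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences*, 117:30063–30070, 2020.

[4] D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. In *ICML*, 2024.

[5] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. In *NIPS*, 2010.

[6] L. Devroye, L. Györfi, and A. Krzyżak. The Hilbert kernel regression estimate. *Journal of Multivariate Analysis*, 65:209–227, 1998.

[7] N. El Karoui. On information plus noise kernel random matrices. *Annals of Statistics*, 38:3191–3216, 2010.

[8] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49:1029–1054, 2021.

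[9] M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. In *NeurIPS*, 2023.

[10] C. Kaushik, A.D. McRae, M.A. Davenport, and V. Muthukumar. New equivalences between interpolation and SVMs: kernels and structured features. arXiv:2305.02304, 2023.

[11] T. Liang, A. Rakhlin, and X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. In *COLT*, 2020.

[12] S. Mei, T. Misiakiewicz, and A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis*, 59:3–84, 2022.

[13] T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.

[14] F. Rossi and N. Villa. Support vector machine for functional data classification. *Neurocomputing*, 69:730–742, 2006.

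[15] F. Rossi and N. Villa-Vialaneix. Consistency of functional learning methods based on derivatives. *Pattern Recognition Letters*, 32:1197–1209, 2011.

[16] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82), 2013.

[17] O. Shamir. The implicit bias of benign overfitting. In *COLT*, 2022. arXiv:2201.11489.

[18] I. Steinwart. Support vector machines are universally consistent. *Journal of Complexity*, 18:768–791, 2002.

[19] F.I. Utreras. Natural spline functions, their associated eigenvalue problem. *Numerische Mathematik*, 42:107–117, 1983.

[20] F.I. Utreras. Convergence rates for multivariate smoothing spline functions. *Journal of Approximation Theory*, 52:1–27, 1988.

[21] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 12:2013–2036, 2000.

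[23] N. Villa and F. Rossi. Recent advances in the use of SVM for functional data classification. In *First International Workshop on Functional and Operatorial Statistics*, Toulouse, 2008.

[24] J. Ziegel, D. Ginsbourger, and L. Dümbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. *Bernoulli*, 30:1441–1457, 2024.
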